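\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Gains from Adaptive Penalties and Full Dual Steps\\ in a Single-Loop Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the single-loop Augmented Lagrangian method with safeguarded multipliers for deterministic nonconvex problems. Liu and O'Neill found in experiments that adaptive penalty updates and full dual stepsizes work best together, and asked for a single-loop version of their two-loop method. We show that this combination gives a polynomial worst-case gain when the goal is stationarity $\epsilon$ with constraint violation $\epsilon^2$. Under Lipschitz assumptions, a global regularity condition and a large enough safeguard, a penalty rule that monitors the primal iterates reaches this goal in $\cO(\epsilon^{-3})$ iterations. With bounded dual stepsizes and the usual primal stepsizes, every penalty sequence needs $\Omega(\epsilon^{-4})$ iterations on a three-variable example, and so does the two-loop method with proximal gradient inner solves. With full dual steps and a box safeguard, every deterministic nondecreasing rule that sees only constraint values, including every nondecreasing fixed schedule, needs $\Omega(\epsilon^{-4})$ iterations in the worst case before its own primal-dual pair is stationary. Finally, no linear-span method based on gradients, projections and Jacobian-vector products improves on $\epsilon^{-3}$ for this goal.
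\end{abstract}

\section{Introduction}
This paper concerns problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^m$ smooth and $g$ convex. Write $\Lag(x,y)=f(x)+\ip{y}{c(x)}$ and $\Lag_\beta(x,y)=\Lag(x,y)+\frac\beta2\|c(x)\|^2$. The single-loop, or linearized, Augmented Lagrangian method alternates the steps
\begin{align}
x_{k+1}&=\prox_{\alpha_kg}\bigl(x_k-\alpha_k\nabla_x\Lag_{\beta_k}(x_k,y_k)\bigr),\label{eq:primal}\\
y_{k+1}&=\proj_Y(\hat y_{k+1}),\qquad \hat y_{k+1}=y_k+\beta_kc(x_{k+1}).\label{eq:dual}
\end{align}
Here the safeguard $Y$ is a bounded set and $\alpha_k$ is of order $1/\beta_k$. The dual step is called \emph{full} because its stepsize is the penalty parameter $\beta_k$. We say that a pair $(x,y)$ is \emph{$(\epsilon,\epsilon^2)$-stationary} if
\begin{equation}\label{eq:goal}
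\dist\bigl(-\nabla_x\Lag(x,y),\partial g(x)\bigr)\le\epsilon\qquad\text{and}\qquad\|c(x)\|\le\epsilon^2 .
\end{equation}
This scaling is used in the analysis of SQP methods \cite{COR}. It is stronger than the \emph{usual criterion} for Augmented Lagrangian methods, which asks only for constraint violation $\cO(\epsilon)$.

Liu and O'Neill \cite{LO} point out that most Augmented Lagrangian methods with complexity guarantees behave like penalty methods, because they fix a penalty schedule and shorten the dual step. They analyze a two-loop method with an adaptive penalty and full dual steps, and prove an $\tilde\cO(\epsilon^{-3})$ bound for the usual criterion. Their experiments compare the four combinations of scheduled or adaptive penalties with short or full steps, and the adaptive full-step variant performs best. Their bounds, however, only match those of the other variants. They close by asking whether their strategy extends to a single loop.

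\textbf{Contributions}: We determine how far the deterministic result of \cite{LO} can be improved for the goal \eqref{eq:goal}, and we show that each of the two design choices changes the exponent.
\begin{enumerate}
\item The unmodified iteration \eqref{eq:primal}--\eqref{eq:dual}, with a new adaptive penalty rule, achieves \eqref{eq:goal} in $\cO(\epsilon^{-3})$ iterations (Theorem \ref{thm:upper}). We assume that $g$ is a Lipschitz function plus an indicator, that the regularity condition holds on its whole domain, and that $Y$ contains a ball of an explicit radius. The rule uses $\epsilon$ and the problem constants.
\item If the dual stepsizes are bounded, then every penalty sequence needs $\Omega(\epsilon^{-4})$ steps \eqref{eq:primal}. The same holds for the two-loop method of \cite{LO} with its proximal gradient inner solver (Theorem \ref{thm:short} and Corollary \ref{cor:short}).
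\item With full dual steps and the box safeguard of \cite{LO}, every deterministic nondecreasing penalty rule that sees only constraint values needs $\Omega(\epsilon^{-4})$ iterations (Theorem \ref{thm:sched}). This covers fixed schedules and also the penalty test of \cite{LO}. The bound concerns the method's own pairs $(x_{k+1},\hat y_{k+1})$, and it holds for the usual criterion as well.
\item Every linear-span first-order method needs $\Omega(\epsilon^{-3})$ oracle calls to achieve \eqref{eq:goal} in high dimension (Theorem \ref{thm:all}).
\end{enumerate}
The tolerance $\epsilon^2$ is essential in items 2 and 4.

\section{Related Work}
For the usual criterion, Sahin et al.\ \cite{Sahin} proved an $\tilde\cO(\epsilon^{-4})$ bound using short dual steps and a regularity condition. Li et al.\ \cite{Li21} and Lin et al.\ \cite{LMX} obtained $\tilde\cO(\epsilon^{-3})$. The method of \cite{LO} follows ALGENCAN \cite{BM} and raises the penalty when $\|c\|$ fails to contract. Acceleration gives better rates for this criterion. Zuo et al.\ \cite{Zuo} need $\cO(\epsilon^{-2})$ full Jacobians and $\tilde\cO(\epsilon^{-5/2})$ matrix-vector products, and Li et al.\ \cite{LDHC} reach $\cO(\epsilon^{-5/2})$ for composite objectives in a single loop with regularization and dual momentum.

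Full dual steps have been analyzed for linear constraints with $g=0$ \cite{Hong,AW}, under uniform linear independence with a linear system solved at each step \cite{LDWW}, and in multi-loop proximal methods for convex constraints \cite{KMM}. Zhang and Luo \cite{ZL} stabilize the linearized method by a proximal term centered at an exponential average of the iterates. We use such an average too, but only to decide when to raise the penalty. The closest algorithm-specific lower bounds are those of \cite{LDHC}, which include a rotating example. They treat constant parameters with penalty $\cO(\epsilon^{-1})$, whereas our penalties may vary adaptively and have no upper bound.

The exponent $3$ is known for the related goal of making the gradient of a Moreau envelope small. Accelerated methods attain it, up to logarithmic factors, for composite objectives \cite{DP}, and it is optimal for nonconvex-concave minimax problems \cite{PZL,WGY}. Theorem \ref{thm:all} is the analogue of these lower bounds for \eqref{eq:prob}, and adapts the chain constructions of \cite{CDHS,SH,LLX}. Our main contribution is that the plain iteration attains this exponent, together with the separations in Table \ref{tab}.

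\begin{table}[h]
\centering\small
\begin{tabular}{lllr}
\toprule
\textbf{Method}&\textbf{Dual step}&\textbf{Penalty rule}&\textbf{Complexity}\\
\midrule
Single loop&Short&Any&$\Omega(\epsilon^{-4})$\\
Two loops, proximal gradient \cite{LO}&Full&Contraction test&$\Omega(\epsilon^{-4})$\\
Single loop, box safeguard&Full&Constraint-driven (Section \ref{sec:sched})&$\Omega(\epsilon^{-4})$\\
Algorithm \ref{alg}&Full&Monitors the iterates&$\cO(\epsilon^{-3})$\\
\midrule
Any linear-span method&&&$\Omega(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\caption{Bounds proved here for the goal \eqref{eq:goal} on the class $\mathcal P$ of Section \ref{sec:assum}. With a box safeguard, the constant in the upper bound is polynomial in $m$. The examples for the first three rows have $m=\cO(\log\epsilon^{-1})$.}
\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean or spectral unless marked otherwise. We write $J$ for the Jacobian of $c$, and $\iota_X$ and $N_X$ for the indicator and normal cone of a set $X$. We abbreviate $\Phi=f+g$ and $c_k=c(x_k)$. The safeguard $Y$ is either the box $[-y_{\max},y_{\max}]^m$ or the Euclidean ball of radius $y_{\max}$, and $D=\max_{y\in Y}\|y\|$.

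\subsection{Assumptions}\label{sec:assum}
\begin{assumption}[Smoothness and Boundedness]\label{a1}
We have $g=g_0+\iota_X$, where $g_0:\R^n\to\R$ is convex and $X$ is closed and convex. On $X$, the maps $\nabla f$ and $J$ are Lipschitz with constants $L_f$ and $L_J$, $\|J(x)\|\le M$, and $\|\nabla f(x)+\xi\|\le G$ for all $\xi\in\partial g_0(x)$. Here $L_f,M,G\ge1$. Moreover, $x_1\in X$ and $\Phi(x_1)-\inf\Phi\le\Delta$.
\end{assumption}
The set $X$ may be unbounded, so slack variables are allowed.

\begin{assumption}[Regularity]\label{a2}
There is $\nu>0$ such that $\nu\|c(x)\|\le\dist\bigl(-J(x)^Tc(x),N_X(x)\bigr)$ for all $x\in X$.
\end{assumption}
For $g=\iota_X$ this is the regularity condition of \cite{LO}. We impose it on all of $X$, as in \cite{LMX}, whereas \cite{LO} imposes it at the outer iterates.

All our examples lie in the class $\mathcal P$ of instances, of any dimension, that satisfy both assumptions with
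\[
g_0=0,\qquad L_f=L_J=M=G=\Delta=10,\qquad\nu=\tfrac12,\qquad c(x_1)=0 .
\]
On $\mathcal P$, stepsizes are computed from these constants and the safeguard.

\section{Algorithm}
Define $c_{\rm big}=\max\{1,\|c(x_1)\|\}$ and
\[
L(\beta)=L_f+L_JD+\beta(L_Jc_{\rm big}+M^2),\qquad B=\frac{9(G+MD)}{\nu},\qquad \ell=L_f+L_J(D+B).
\]

\begin{algorithm}[h]
\caption{Adaptive Single-Loop Augmented Lagrangian Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $\epsilon\in(0,1]$; $\kappa>1$; $x_1\in X$; $y_1\in Y$.
\State $\eta=\epsilon/\kappa$;\quad $\beta_1=\kappa/\eta$;\quad $\mu=\ell/L(\beta_1)$;\quad $z_1=x_1$;\quad $s_1=1$.
\For{$k=1,2,\dots$}
\State Take the steps \eqref{eq:primal}--\eqref{eq:dual} with $\alpha_k=1/(2L(\beta_k))$. Stop if $(x_{k+1},\hat y_{k+1})$ satisfies \eqref{eq:goal}.
\State $z_{k+1}=(1-\mu)z_k+\mu x_{k+1}$;\quad $s_{k+1}=(1-\mu)\bigl(s_k+\mu\|x_{k+1}-z_k\|^2\bigr)$.
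\State If $\beta_k\|c_k\|>B$, reset $z_{k+1}=x_{k+1}$ and $s_{k+1}=1$.
\State If $\|x_{k+1}-z_{k+1}\|^2+s_{k+1}\le\eta^2$, set $\beta_{k+1}=\eta^{-2}$; otherwise set $\beta_{k+1}=\beta_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The variables $z_k$ and $s_k$ track the mean and variance of the recent iterates and do not enter the steps. The penalty stays of order $\epsilon^{-1}$ while the iterates are traveling. It is raised once, to order $\epsilon^{-2}$, when they have settled.

\section{Convergence Analysis}
In this section Assumptions \ref{a1} and \ref{a2} hold, and $\beta$ and $\alpha=1/(2L(\beta))$ are constant within each lemma. The letter $C$ denotes positive constants that may change from line to line. They depend only on the constants in the assumptions, on $c_{\rm big}$, and polynomially on $D$. The phrases ``$\beta$ large'' and ``$\eta$ small'' mean $\beta\ge C$ and $\eta\le1/C$. For $\beta\ge1$ we have $1/C\le\alpha\beta\le1/(2M^2)$.

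\subsection{Basic Estimates}
Let $x,z\in X$ and $\hat y=y+\beta c(x)$. Then $\Lag_\beta(z,y)=\Lag(z,\hat y)-\frac\beta2\|c(x)\|^2+\frac\beta2\|c(z)-c(x)\|^2$. Expanding $\Lag(\cdot,\hat y)$ at $x$ gives
\begin{equation}\label{eq:taylor}
\Bigl|\Lag_\beta(z,y)-\Lag_\beta(x,y)-\ip{\nabla_x\Lag_\beta(x,y)}{z-x}-\tfrac\beta2\|c(z)-c(x)\|^2\Bigr|\le\tfrac12\bigl(L_f+L_J\|\hat y\|\bigr)\|z-x\|^2 .
\end{equation}
Put $\phi_k=\Lag_\beta(\cdot,y_k)+g$ and $v_{k+1}=(x_{k+1}-x_k)/\alpha$. The proximal step satisfies
\begin{equation}\label{eq:subgrad}
-v_{k+1}-\nabla_x\Lag_\beta(x_k,y_k)\in\partial g(x_{k+1}).
\end{equation}
Hence $r_{k+1}:=\nabla_x\Lag_\beta(x_{k+1},y_k)-\nabla_x\Lag_\beta(x_k,y_k)-v_{k+1}$ lies in $\nabla_x\Lag(x_{k+1},\hat y_{k+1})+\partial g(x_{k+1})$. Explicitly,
\begin{equation}\label{eq:r}
r_{k+1}=-v_{k+1}+\nabla f(x_{k+1})-\nabla f(x_k)+\bigl(J(x_{k+1})-J(x_k)\bigr)^T(y_k+\beta c_k)+\beta J(x_{k+1})^T(c_{k+1}-c_k).
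\end{equation}
If $\|c_k\|\le c_{\rm big}$, then \eqref{eq:taylor}--\eqref{eq:r} and the choice of $\alpha$ give
\begin{equation}\label{eq:descent}
\phi_k(x_{k+1})\le\phi_k(x_k)-\tfrac\alpha2\|v_{k+1}\|^2,\qquad\|r_{k+1}\|\le2\|v_{k+1}\|.
\end{equation}

We first show that the iterates become nearly feasible quickly and stay so.

\begin{lemma}\label{lem:feas}
Let $\beta$ be large, and start from any $x\in X$ with $\|c(x)\|\le c_{\rm big}$ and any multiplier in $Y$. The first index $k_0$ with $\beta\|c_{k_0}\|\le B$ is reached within $C\log\beta$ steps, and $\|x_{k_0}-x\|\le C\|c(x)\|$. For all $k\ge k_0$, we have $\beta\|c_k\|\le B$ and $\|v_{k+1}\|\le C$.
\end{lemma}
\begin{proof}
Let $t_k=\beta\|c_k\|$ and $G'=G+MD$, and suppose that $\|c_k\|\le c_{\rm big}$. The function $\Phi+\ip{y_k}{c}$ is $G'$-Lipschitz on $X$. Thus \eqref{eq:descent} and Assumption \ref{a2} give
\[
t_{k+1}^2\le t_k^2+\alpha\beta\bigl(2G'\|v_{k+1}\|-\|v_{k+1}\|^2\bigr),\qquad \nu t_{k+1}\le G'+2\|v_{k+1}\|.
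\]
If $t_{k+1}>B$, the second inequality gives $\|v_{k+1}\|\ge\frac49\nu t_{k+1}>4G'$, and the first then gives $(1+\frac8{81}\alpha\beta\nu^2)t_{k+1}^2\le t_k^2$. So $t_k$ decreases geometrically until it is at most $B$, and never exceeds $B$ afterwards. For $\beta\ge B$ this also preserves $\|c_k\|\le c_{\rm big}$. The first inequality further shows that $\|v_{k+1}\|\le2G'+t_k/\sqrt{\alpha\beta}$. This is at most $C$ for $k\ge k_0$. For $k<k_0$ it gives $\|x_{k+1}-x_k\|\le C\|c_k\|$, and these terms sum geometrically.
\end{proof}

From now on we renumber the iterates so that $k_0=0$. Put $p_{k+1}=\phi_k(x_{k+1})$ and $n_{k+1}=\hat y_{k+1}-y_{k+1}$.

\begin{lemma}\label{lem:pd}
For all $k\ge0$, $z\in X$ and $y\in Y$,
\begin{align}
p_{k+1}&\le\Phi(z)+\ip{y_k+\beta c_k}{c(z)}-\tfrac\beta2\|c_k\|^2+\tfrac1{2\alpha}\bigl((1+\alpha\ell)\|x_k-z\|^2-\|x_{k+1}-z\|^2\bigr),\label{eq:P}\\
p_{k+1}&\ge\Phi(x_{k+1})+\ip{y}{c_{k+1}}+\tfrac1{2\beta}\bigl(\|y_{k+1}-y\|^2-\|y_k-y\|^2+\|n_{k+1}\|^2\bigr).\label{eq:D}
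\end{align}
\end{lemma}
\begin{proof}
Let $T$ be the linearization of $\Lag_\beta(\cdot,y_k)$ at $x_k$. By \eqref{eq:taylor} and \eqref{eq:subgrad},
\begin{align*}
\Lag_\beta(x_{k+1},y_k)&\le T(x_{k+1})+\tfrac1{2\alpha}\|x_{k+1}-x_k\|^2,\\
T(x_{k+1})+g(x_{k+1})&\le T(z)+g(z)+\ip{v_{k+1}}{z-x_{k+1}},\\
T(z)&\le\Lag(z,y_k+\beta c_k)-\tfrac\beta2\|c_k\|^2+\tfrac\ell2\|x_k-z\|^2 .
\end{align*}
Their sum is \eqref{eq:P}. For \eqref{eq:D}, use the identity $\ip{y_k-y}{c_{k+1}}+\frac\beta2\|c_{k+1}\|^2=\frac1{2\beta}(\|\hat y_{k+1}-y\|^2-\|y_k-y\|^2)$ and the projection inequality $\ip{n_{k+1}}{y_{k+1}-y}\ge0$.
\end{proof}

\subsection{Complexity Before the Penalty Update}
The multipliers may keep oscillating in this phase. The next lemma shows that the primal iterates settle nevertheless. Its proof compares the current iterate with all earlier ones, so that the dual oscillations average out.

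\begin{lemma}\label{lem:phase1}
Let $y_{\max}\ge\Lambda:=5G/\nu$ and $\kappa\ge C$. The test in Step 6 succeeds within $C\kappa\eta^{-3}$ iterations, unless the algorithm has stopped. When it first succeeds, the new iterate is within $C\eta$ of a point $x^*\in X$ that satisfies, for some $y^*\in Y$,
\begin{equation}\label{eq:star}
c(x^*)=0,\qquad\dist\bigl(-\nabla_x\Lag(x^*,y^*),\partial g(x^*)\bigr)\le C\eta .
\end{equation}
\end{lemma}
\begin{proof}
Here $\beta=\kappa/\eta$ and $\mu=2\alpha\ell\le\frac12$. After renumbering, $z_0=x_0$, $s_0=1$, and $\Phi(x_0)-\inf\Phi\le C$ by Lemma \ref{lem:feas}. Define the probability weights
\[
w_{k,0}=\theta_k:=(1-\mu)^k,\qquad w_{k,j}=\mu(1-\mu)^{k-j}\quad(1\le j\le k).
\]
Set $p_0=\Phi(x_0)$ and $n_0=\beta c_0$, and let $\bar p_k,\bar\Phi_k,\bar c_k,\bar n_k$ be the weighted averages of $p_j,\Phi(x_j),c_j,n_j$. The average of the $x_j$ is $z_k$, and their variance is $s_k-\theta_k$. The quantity tested in Step 6 is therefore
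\[
\|x_k-z_k\|^2+s_k=U_k+\theta_k,\qquad U_k:=\sum_jw_{k,j}\|x_k-x_j\|^2 .
\]

\emph{Averaging the dual inequality.} Since $w_{k,1}\le\dots\le w_{k,k}=\mu$, summation by parts gives $\|\sum_{j\ge1}w_{k,j}(b_j-b_{j-1})\|\le2\mu\max_j\|b_j\|$ for any sequence $b_j$. Taking $b_j=y_j$ yields $\|\bar n_k-\beta\bar c_k\|\le C/\beta$. By Jensen's inequality and $\beta\|\bar c_k\|\le B$, the average of $\frac1{2\beta}\|n_j\|^2$ is then at least $\frac\beta2\|\bar c_k\|^2-C\beta^{-2}$. Now average \eqref{eq:D}, using summation by parts with $b_j=\|y_j-y\|^2$. The index $j=0$ contributes an error of at most $C\theta_k$. For every $y\in Y$ we obtain
\begin{equation}\label{eq:avgD}
\bar p_k\ge\bar\Phi_k+\ip{y}{\bar c_k}+\tfrac\beta2\|\bar c_k\|^2-C(\beta^{-2}+\theta_k).
\end{equation}

\emph{The test succeeds.} Average \eqref{eq:P} over $z=x_j$ with the weights $w_{k,j}$. We have $\beta\ip{c_k}{\bar c_k}-\frac\beta2\|c_k\|^2\le\frac\beta2\|\bar c_k\|^2$ and
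\[
\sum_jw_{k,j}\|x_{k+1}-x_j\|^2=\frac{U_{k+1}}{1-\mu}\ge(1+\mu)U_{k+1}.
\]
Together with \eqref{eq:avgD} for $y=y_k$, this gives
\[
\bar p_{k+1}-\bar p_k=\mu(p_{k+1}-\bar p_k)\le\ell\bigl((1+\tfrac\mu2)U_k-(1+\mu)U_{k+1}\bigr)+C\mu(\beta^{-2}+\theta_k).
\]
Sum over $k<K$. Since $U_0=0$, $\bar p_0-\bar p_K\le C$ and $\mu\sum_k\theta_k\le1$,
\[
\frac1K\sum_{k=1}^K(U_k+\theta_k)\le C\Bigl(\frac\beta K+\frac1{\beta^2}\Bigr).
\]
This is at most $\eta^2$ once $\kappa^2\ge2C$ and $K\ge2C\kappa\eta^{-3}$.

\emph{What the test certifies.} Suppose that $U_k+\theta_k\le\eta^2$. Fix $z\in X$ with $c(z)=0$ and let $b_j=\|x_j-z\|^2$. By \eqref{eq:P}, $p_j\le\Phi(z)+\frac1{2\alpha}((1+\frac\mu2)b_{j-1}-b_j)$ for $j\ge1$. In $\sum_{j\ge1}w_{k,j}((1+\frac\mu2)b_{j-1}-b_j)$, the coefficient of each $b_j$, including $b_0$, is at most $3\mu w_{k,j}$. Hence
\[
\bar p_k\le\Phi(z)+3\ell\|z_k-z\|^2+C\eta^2.
\]
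Next let $F=\Phi+\Lambda\|c\|$, and choose $y$ with $\|y\|\le\Lambda$ and $\ip{y}{c(z_k)}=\Lambda\|c(z_k)\|$. Then $y\in Y$, and $\Phi+\ip{y}{c}+\frac\ell2\|\cdot\|^2$ is convex on $X$. So \eqref{eq:avgD} and Jensen's inequality give $\bar p_k\ge F(z_k)-C\eta^2$. Thus
\begin{equation}\label{eq:cert}
F(z_k)\le F(z)+3\ell\|z_k-z\|^2+C\eta^2\qquad\text{for every feasible }z.
\end{equation}

As in \cite{DD}, we pass to a proximal point. Let $x^*$ minimize $F+4\ell\|\cdot-z_k\|^2$ and put $d=\|x^*-z_k\|$. Then
\[
8\ell(z_k-x^*)\in\nabla_x\Lag(x^*,y^*)+\partial g(x^*)
\]
for some $y^*$ with $\|y^*\|\le\Lambda$, and $y^*=\Lambda c(x^*)/\|c(x^*)\|$ if $c(x^*)\ne0$. Comparing $x^*$ with $z_k$ gives $4\ell d^2\le Gd+\Lambda\|c(z_k)\|\le Gd+C\eta$, so $8\ell d\le3G$ for small $\eta$. If $c(x^*)\neq0$, Assumption \ref{a2} would give $\nu\Lambda\le4G$, which is false. So $x^*$ is feasible. Now \eqref{eq:cert} and $F(x^*)+4\ell d^2\le F(z_k)$ give $d\le C\eta$. Since $\|x_k-z_k\|\le\eta$, the proof is complete.
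\end{proof}

\subsection{Overall Complexity Result}
It remains to show that the larger penalty damps the multipliers in time. The energy $E_k$ below is a nonlinear version of the measure of successive differences used in \cite{HY,Hong}.

\begin{lemma}\label{lem:phase2}
Let $\eta$ be small and $\beta=\eta^{-2}$. Start within $C\eta$ of a point $x^*$ satisfying \eqref{eq:star}, with any multiplier in $Y$. Within $C\eta^{-2}$ steps, some iterate has $\|r_k\|\le C\eta$ and $\|c_k\|\le B\eta^2$.
\end{lemma}
\begin{proof}
The starting point has constraint violation at most $C\eta$. We apply Lemma \ref{lem:feas} and renumber, so that $\|x_0-x^*\|\le C\eta$ and $\|c_k\|\le B\eta^2$ for all $k\ge0$. We consider $k\le2N$, where $N=\lfloor h/\alpha\rfloor$ and $h=1/C$ is sufficiently small.

\emph{Function values.} Let $W_k=\|x_k-x^*\|^2+\frac\alpha\beta\|y_k-y^*\|^2$ and $\gamma_k=\Phi(x_k)+\ip{y^*}{c_k}-\Phi(x^*)$. Lemma \ref{lem:pd} with $(z,y)=(x^*,y^*)$, and \eqref{eq:star} with weak convexity, give respectively
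\[
W_{k+1}+2\alpha\gamma_{k+1}\le(1+\alpha\ell)W_k,\qquad\gamma_k\ge-C\eta^2-\ell W_k .
\]
By the discrete Gronwall inequality, $W_k\le C\eta^2$ for $k\le2N$. Hence $\gamma_k\ge-C\eta^2$ and $\alpha\sum_{k=1}^{N}\gamma_k\le C\eta^2$. Since $|\ip{y^*}{c_k}|\le C\eta^2$, at least half of the indices $k\in\{1,\dots,N\}$ satisfy
\begin{equation}\label{eq:good}
\Phi(x_k)-\Phi(x_{2N})\le C\eta^2 .
\end{equation}

\emph{Successive differences.} Let $Q_k=I-\alpha\beta J(x_k)^TJ(x_k)$, so that $\frac12I\preceq Q_k\preceq I$. For $k\ge1$ define
\[
E_k=\ip{v_k}{Q_kv_k}+\frac{\|y_k-y_{k-1}\|^2}{\alpha\beta}\le C .
\]
Because $\|v_k\|\le C$, we have $\|Q_{k+1}-Q_k\|\le C\alpha$, and \eqref{eq:r} gives $\|r_k+Q_kv_k\|\le C\alpha\|v_k\|$. It follows that
\[
2\ip{r_k-r_{k+1}}{v_{k+1}}\ge\ip{v_{k+1}}{Q_{k+1}v_{k+1}}-\ip{v_k}{Q_kv_k}-C\alpha(E_k+E_{k+1}).
\]
Write $d_k=c_{k+1}-c_k$. Use \eqref{eq:taylor} and convexity of $g$ to bound $\phi_k(x_k)$ from below by expanding at $x_{k+1}$, and $\phi_{k-1}(x_{k+1})$ from below by expanding at $x_k$. The sum of the two bounds is
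\[
\alpha\ip{r_k-r_{k+1}}{v_{k+1}}+\ip{y_k-y_{k-1}}{d_k}+\beta\|d_k\|^2\le\ell\alpha^2\|v_{k+1}\|^2 .
\]
Also $\|y_{k+1}-y_k\|^2\le\|y_k-y_{k-1}+\beta d_k\|^2$, because the projection is nonexpansive. These three inequalities yield
\[
E_{k+1}+\tfrac\beta\alpha\|d_k\|^2\le E_k+C\alpha(E_k+E_{k+1}).
\]
For small $h$, this gives $E_j\le2E_k$ for $k\le j\le2N$, and then $\frac\beta\alpha\sum_{j=k}^{2N-1}\|d_j\|^2\le2E_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\sum_{j=k}^{2N-1}\|d_j\|\le2\eta\sqrt{E_k}.
\end{equation}

\emph{Decay of the energy.} Let $\Pi_j=\Phi(x_j)+\frac\beta2\|c_j\|^2$. From \eqref{eq:descent} and the projection inequality $\|y_{j+1}-y_j\|^2\le\beta\ip{y_{j+1}-y_j}{c_{j+1}}$,
\[
\alpha E_{j+1}\le2(\Pi_j-\Pi_{j+1})+\ip{y_{j+1}}{c_{j+1}}-\ip{y_j}{c_j}-3\ip{y_j}{d_j}.
\]
Put $H_k=\alpha\sum_{j=k}^{2N}E_j$. Summing, and using \eqref{eq:var} and $\alpha E_k\le C\eta^2$, we get $H_k\le C\eta(\eta+\sqrt{E_k})$ whenever \eqref{eq:good} holds. Suppose that $E_k>\eta^2$ for all $k\le 2N$. Then each index satisfying \eqref{eq:good} has
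\[
\frac1{H_{k+1}}-\frac1{H_k}\ge\frac{\alpha E_k}{H_k^2}\ge\frac{\alpha}{C\eta^2}.
\]
There are at least $N/2$ such indices and $H_k$ is nonincreasing, so $H_{N+1}\le C\eta^2$. In either case some $k\le2N$ has $E_k\le C\eta^2$, and $\|r_k\|^2\le4\|v_k\|^2\le8E_k$.
\end{proof}

\begin{theorem}[Overall Complexity with Adaptive Penalty and Full Steps]\label{thm:upper}
Let Assumptions \ref{a1} and \ref{a2} hold and let $y_{\max}\ge5G/\nu$. There are constants $\kappa_0$ and $C$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\in(0,1]$, Algorithm \ref{alg} returns an $(\epsilon,\epsilon^2)$-stationary pair within $C\kappa^4\epsilon^{-3}$ iterations. Both constants depend only on the constants in the assumptions, on $c_{\rm big}$, and polynomially on $D$. They are independent of the dimensions when $Y$ is a Euclidean ball.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:phase1} and \ref{lem:phase2}, within $C\kappa\eta^{-3}+C\eta^{-2}$ iterations the method produces a pair with stationarity residual at most $C\eta$ and constraint violation at most $B\eta^2$. Since $\eta=\epsilon/\kappa$ and $C$ does not depend on $\kappa$, this pair satisfies \eqref{eq:goal} for large $\kappa$.
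\end{proof}

\section{Worst-Case Examples}
We now remove the two design choices one at a time, as the experiments of \cite{LO} do, and then consider general methods. Throughout, $y_{\max}\ge1$ is any fixed number, so it may be as large as Theorem \ref{thm:upper} requires. We take $\epsilon$ sufficiently small.

\subsection{Short Dual Steps}
Let $\rho=10\epsilon$ and $x=(q,w_1,w_2)\in X=[0,1/\rho]\times[0,2\rho^2]^2$. Take $x_1=0$ and
\begin{equation}\label{eq:ratchet}
f(x)=w_1+w_2-\tfrac54\rho q+\tfrac34\rho^2\cos(2q/\rho),\qquad c(x)=\rho^2\sin(q/\rho)-w_1+w_2 .
\end{equation}
On $X$ we have $|c|\le3\rho^2$. If $c>0$, then $w_1$ can be increased or $w_2$ can be decreased within $X$, and symmetrically if $c<0$. So Assumption \ref{a2} holds with $\nu=1$. The other bounds are immediate, and the instance lies in $\mathcal P$. With $t=q/\rho$,
\[
\partial_q\Lag(x,y)=\rho\bigl(y\cos t-\zeta(t)\bigr),\qquad\zeta(t)=\tfrac54+\tfrac32\sin2t .
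\]

\begin{lemma}\label{lem:end}
Every $(\epsilon,\epsilon^2)$-stationary pair of \eqref{eq:ratchet} has $q=1/\rho$.
\end{lemma}
\begin{proof}
The derivatives of $\Lag$ in $w_1$ and $w_2$ are $1-y$ and $1+y$. If $y>1+\epsilon$, stationarity forces $(w_1,w_2)=(2\rho^2,0)$, and then $c\le-\rho^2$. By symmetry, $|y|\le1+\epsilon$. If $\sin t>0.01$, then $|c|\le\epsilon^2$ forces $w_1>0$, so $y\ge1-\epsilon$. Likewise, $\sin t<-0.01$ forces $y\le-1+\epsilon$.

If $|\sin t|\le0.01$ or $\sin2t\ge0$, then $\zeta(t)\ge1.22$ and $y\cos t\le1+\epsilon$. Otherwise $y\cos t\le-|\cos t|+\epsilon$, while $\zeta(t)\ge\frac54-\min\{\frac32,3|\cos t|\}\ge\frac14-|\cos t|$. In all cases $\partial_q\Lag\le-\rho/5=-2\epsilon$, so $q$ must be at its upper bound.
\end{proof}

To reach this endpoint, the iterates must pass a long sequence of barriers. Each barrier can be crossed only with a multiplier of the correct sign or with a very large penalty.

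\begin{theorem}[Lower Bound in Terms of Dual Movement]\label{thm:short}
Apply \eqref{eq:primal} to \eqref{eq:ratchet} with arbitrary $\beta_k>0$, $|y_k|\le y_{\max}$ and $0<\alpha_k\le1/(10(1+y_{\max}+\beta_k))$. If $x_K$ forms an $(\epsilon,\epsilon^2)$-stationary pair with some multiplier, then
\[
\epsilon^2K+\sum_{k<K}|y_{k+1}-y_k|=\Omega(\epsilon^{-2}),
\]
with a constant that depends only on $y_{\max}$.
\end{theorem}
\begin{proof}
One step changes $t$ by at most $\alpha_k(y_{\max}+3+3\beta_k\rho^2)\le\frac15$. Let $I_j$ be the closed interval of length $\frac25$ centered at $j\pi-\frac\pi4$. On $I_j$ we have $\zeta\le\frac54-\frac32\cos\frac25<-\frac18$, and $\cos t$ has sign $(-1)^j$. So a step that starts in $I_j$ can increase $t$ only if
\[
(-1)^j(y_k+\beta_kc_k)<-\tfrac18 .
\]
By Lemma \ref{lem:end}, $t$ passes $\Omega(\rho^{-2})$ of these intervals. Call the iterations from the first arrival in $I_j$ until the first exit to its right \emph{stage $j$}. The stages are disjoint and occur in order. In stage $j$, the increasing steps that start in $I_j$ have total length at least $\frac15$.

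Suppose that $(-1)^jy_k>-\frac1{16}$ throughout stage $j$. Then each of these steps has $3\beta_k\rho^2\ge\frac1{16}$, and so has length $\cO(\rho^2)$. The stage then lasts $\Omega(\rho^{-2})$ iterations. Consequently, in any two consecutive stages, either $\Omega(\rho^{-2})$ iterations are spent or the multiplier moves by at least $\frac18$. Summing over disjoint pairs of stages proves the claim.
\end{proof}

On $\mathcal P$, the stepsize condition covers both our stepsize and the stepsize $1/L_k$ of \cite{LO}.

\begin{corollary}\label{cor:short}
Under the conditions of Theorem \ref{thm:short}, $K=\Omega(\epsilon^{-4})$ in each of the following cases.
\begin{enumerate}
\item[(i)] The dual stepsizes are bounded: $|y_{k+1}-y_k|\le\bar s|c_{k+1}|$ for a constant $\bar s$.
\item[(ii)] The dual steps are summable: $\sum_k|y_{k+1}-y_k|\le\bar s$ for a constant $\bar s$.
\item[(iii)] The steps are the inner iterations of Algorithm 1 of \cite{LO} with warm-started proximal gradient solves, run until \eqref{eq:goal} holds, with fixed $\beta_1,\gamma,\tau$ and any forcing sequence.
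\end{enumerate}
\end{corollary}
\begin{proof}
In case (i) the dual movement is at most $3\bar s\rho^2K$. Case (ii) is immediate. In case (iii), each subproblem is solved to a tolerance of at most $1/\beta$. By Assumption \ref{a2}, its solution has $\beta|c|=\cO(1)$. So \eqref{eq:goal} holds once $\beta$ exceeds a constant times $\epsilon^{-2}$. The method multiplies $\beta$ by $\gamma>1$ unless $|c|$ contracts by the factor $\tau<1$. It therefore uses $\cO(\log\epsilon^{-1})$ penalty values, and the dual movement at each value is $\cO(1)$ by a geometric sum.
\end{proof}

\subsection{Scheduled and Constraint-Driven Penalties}\label{sec:sched}
We call a penalty rule \emph{constraint-driven} if $1\le\beta_1\le\beta_2\le\cdots$ and $\beta_k$ is a deterministic function of $k$ and $c_1,\dots,c_k$. The function may depend on $\epsilon$, the dimensions and the problem constants. Our example has one block for each narrow range of penalties. When the penalty enters that range, the multipliers of the block start to circle their optimal value.

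Let $\delta\le\frac1{10}$ be a small absolute constant, $\rho=4\epsilon$, $\Gamma_j=(1+\delta)^{j-1}$ and $\alpha(\beta)=1/(2L(\beta))$. Let $N$ be the largest integer with $\Gamma_{N+1}\le\delta^3/(9\rho^2)$. For $j\le N$ set
\[
\sigma_j=\frac{\delta}{\sqrt{\Gamma_j}},\qquad\omega_j=\delta\sqrt{\alpha(\Gamma_j)/2},\qquad d_j=\frac{\rho\,\omega_j}{\delta^2},\qquad\lambda_j=\frac{3\rho}{\sigma_j}.
\]
Then $N=\cO(\log\epsilon^{-1})$, $\omega_j\le\delta$ and $\sum_j\lambda_j^2\le1$. Define functions $h_R$ and $\varphi$, vanishing at $0$, by
\[
h_R'(t)=-\bigl(\min\{t,\ \rho,\ 2\rho+R-t\}\bigr)_+,\qquad\varphi'(t)=\bigl(\min\{2t,\ 1,\ 3-t\}\bigr)_+ .
\]
Block $j\le N$ has variables $p,q\in\R^2$ and $w^+,w^-\in\R_+^2$, restricted by
\begin{equation}\label{eq:walls}
q_1-p_1\le\rho+2d_j,\qquad q_2-p_2\le\rho+(2+\pi)d_j .
\end{equation}
Its constraint function is $\sigma_jp-w^++w^-\in\R^2$, and its objective is
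\[
h_{7d_j}(q_1)+h_{7d_j}(q_2)-\rho\,\omega_jd_j\,\varphi(\|p\|/d_j)+\lambda_j\mathbf 1^T(w^++w^-).
\]
Block $N+1$ has one free variable $q$ and objective $h_{1/\rho}(q)$. The problem is the direct sum of the blocks, with \eqref{eq:walls} and $w^\pm\ge0$ defining $X$.

Here $\nabla f$ is $1$-Lipschitz, $\|\nabla f\|^2\le4+o(1)$, and $J$ is constant with $\|J\|\le2$. The variables $w^\pm$ give Assumption \ref{a2} with $\nu=1$. Any starting point in $X$ with $p=w^\pm=0$ is feasible and has gap at most $1+o(1)$, so it gives an instance in $\mathcal P$.

\begin{lemma}\label{lem:rotor}
Let $Y$ be the box and $\alpha_k=\alpha(\beta_k)$. Suppose that at iteration $k_j$, block $j\le N$ has $q=(\rho,\rho)$, and its other variables and its multipliers are zero. If $\Gamma_j\le\beta_{k_j}\le\dots\le\beta_k\le\Gamma_{j+1}$, then $\dist(-\nabla_x\Lag(x_{k+1},\hat y_{k+1}),N_X(x_{k+1}))>\epsilon$.
\end{lemma}
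\begin{proof}
We drop the index $j$, and all constants in $\cO(\cdot)$ are absolute. Let $y\in\R^2$ be the multiplier of the block, and set
\[
P=\frac pd,\quad E=\frac{\sigma y}{\rho}-\mathbf 1,\quad n(P)=\varphi'(\|P\|)\frac P{\|P\|},\quad a_k=\frac{\alpha_k}{\alpha(\Gamma)},\quad b_k=\frac{\beta_k}{\Gamma},
\]
with $n(0)=0$. Both $a_k$ and $b_k$ are monotone and equal to $1+\cO(\delta)$. We prove by induction that
\begin{equation}\label{eq:inv}
\|P\|\le\tfrac32,\qquad\|E\|_\infty\le\tfrac32,\qquad\|E\|\ge\tfrac12 .
\end{equation}
While these bounds hold, the entries of $y+\beta_k\sigma p$, before and after the primal step, are at most $(\frac52+\cO(\delta))\rho/\sigma\le\lambda\le1$ in magnitude. So $w^\pm$ stay zero and the safeguard is inactive in this block. Also $h'(q_i)=-\rho$.

Until the $i$th inequality in \eqref{eq:walls} becomes active, we have $(P_i,E_i)=(0,-1)$, and $q_i$ grows by $\alpha_k\rho=2a_k\omega d$ per step. The step that activates it changes $(P_i,E_i)$ by $\cO(\omega)$. Afterwards, each gradient step increases $q_i-p_i$ by $\alpha_k\rho(2+E_i+\cO(\delta))>0$. The projection then restores equality and preserves $p_i+q_i$. Hence the inequality stays active, and
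\begin{equation}\label{eq:rot}
P_i^+=P_i-a_k\omega\bigl(E_i+\omega(b_kP_i-n_i(P))\bigr),\qquad E_i^+=E_i+b_k\omega P_i^+ .
\end{equation}

\emph{Start of the rotation.} At $l\le2/\omega$ steps after the first activation, Gronwall's inequality gives $(P_1,E_1)=(\sin l\omega,-\cos l\omega)+\cO(\delta)$. The second activation occurs at $l\omega=\frac\pi2+\cO(\delta)$. So \eqref{eq:inv} holds up to that time, and at that time $P=(1,0)+\cO(\delta)$ and $E=(0,-1)+\cO(\delta)$.

\emph{Persistence.} At iteration $k$ put $u=b_kP$, $e=\sqrt{a_kb_k}\,E$ and $\varpi=\sqrt{a_kb_k}\,\omega$. For $\frac12\le\|P\|\le2$, the recursion \eqref{eq:rot} is the composition of two maps:
\[
\tilde u=\bigl(1+\varpi^2(\|u\|^{-1}-1)\bigr)u,\qquad\text{and then}\qquad u^+=\tilde u-\varpi e,\quad e^+=e+\varpi u^+ .
\]
Let $S=\frac12(\|u\|^2+\|e\|^2)-1$, $H=\frac12(\|u\|^2-\|e\|^2)$, $Z=\ip ue$ and $Q=S^2+H^2+Z^2$. Define
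\[
V_0=S-\log|\det(u,e)|,\qquad V=V_0-\tfrac\varpi2Z+\tfrac\varpi4Z\bigl(S+\tfrac14H\bigr).
\]
Since $\det(u,e)^2=(1+S)^2-H^2-Z^2$, we have $V_0=\frac12Q+\cO(Q^{3/2})$. Fix an absolute $Q_0>0$ such that $Q\le Q_0$ implies $Q/4\le V_0\le Q$ and $\|u\|,\|e\|\in[\frac34,\frac54]$. We work in this region.

The first map changes $V_0-\frac\varpi2Z$ by
\[
\varpi^2(\|u\|^{-1}-1)(\|u\|^2-1)+\cO(\varpi^3)\le-\tfrac{\varpi^2}4(S+H)^2+\cO(\varpi^3).
\]
The second map preserves $\det(u,e)$ and $\|u\|^2+\|e\|^2-\varpi Z$, so it preserves $V_0-\frac\varpi2Z$. Over the whole step, $(S,H,Z)$ changes by $(0,-2\varpi Z,2\varpi H)+\cO(\varpi^2)$. Thus the last term of $V$ changes by $\frac{\varpi^2}4(2SH+\frac12H^2-\frac12Z^2)+\cO(\varpi^3)$. Adding these contributions, we find an absolute constant $C_0$ with
\[
V^+-V\le-\tfrac{\varpi^2}8Q+\cO(\varpi^3)\le-\tfrac{\varpi^2}8(V-C_0\delta).
\]
So a step does not increase $\max\{V,C_0\delta\}$. Between steps, replacing $(a_k,b_k)$ by $(a_{k+1},b_{k+1})$ changes $V$ by $\cO(|a_{k+1}-a_k|+|b_{k+1}-b_k|)$. By monotonicity, these changes total $\cO(\delta)$. Since $V=\cO(\delta)$ at the second activation, and $(u,e)$ moves by $\cO(\delta)$ per iteration, induction gives $Q=\cO(\delta)<Q_0$ throughout. This proves \eqref{eq:inv}.

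\emph{The residual.} For $i=1,2$, the unit direction that increases $p_i$ and $q_i$ equally is orthogonal to $N_X$. The derivatives of $\Lag(\cdot,\hat y_{k+1})$ at $x_{k+1}$ along these two directions form the vector $\rho(E-\omega n(P))/\sqrt2$. Its norm is at least $4\epsilon(\frac12-\delta)/\sqrt2>\epsilon$.
\end{proof}

\begin{theorem}[Lower Bound for Constraint-Driven Penalties]\label{thm:sched}
Consider \eqref{eq:primal}--\eqref{eq:dual} with the box safeguard, $y_1=0$ and $\alpha_k=1/(2L(\beta_k))$. For every constraint-driven rule, there is an instance in $\mathcal P$ with $\cO(\log\epsilon^{-1})$ variables and linear constraints on which the first $\Omega(\epsilon^{-4})$ pairs $(x_{k+1},\hat y_{k+1})$ all have stationarity residual greater than $\epsilon$.
\end{theorem}
\begin{proof}
We first define an auxiliary run on the problem above, started at the origin. A block at the origin does not move. Let $k_j$ be the first iteration with $\beta_k\in[\Gamma_j,\Gamma_{j+1})$, or with $\beta_k\ge\Gamma_{N+1}$ when $j=N+1$. Just before step $k_j$, reset the $q$-variables of block $j$ to $\rho$. This does not change any constraint value.

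For the real run, start the $q$-variables of block $j$ at $\rho\prod_{k<k_j}(1+\alpha_k)^{-1}$, using the stepsizes of the auxiliary run. Start them at $0$ if $k_j$ does not exist, and start all other variables at $0$. While these $q$-variables lie in $[0,\rho]$, step $k$ multiplies them by $1+\alpha_k$, and the rest of the block stays zero until they exceed $\rho$. By induction on $k$, the two runs have the same constraint values and penalties, and they agree in block $j$ from iteration $k_j$ on.

By Lemma \ref{lem:rotor}, the residual exceeds $\epsilon$ whenever $\beta_k<\Gamma_{N+1}$. From iteration $k_{N+1}$ on, the variable of the last block crosses $[\rho,\rho+1/\rho]$ in steps of length at most $\rho/\Gamma_{N+1}$. Its partial derivative on this interval is $-4\epsilon$. The crossing takes at least $\Gamma_{N+1}\rho^{-2}-1=\Omega(\epsilon^{-4})$ iterations.
\end{proof}

\subsection{General First-Order Methods}
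A \emph{linear-span method} starts from the zero primal and dual vectors, and may form arbitrary linear combinations of the vectors it holds. One oracle call returns one of $\nabla f(x)$, $\proj_X(x)$, $c(x)$, $J(x)x'$ or $J(x)^Ty$ for vectors $x,x',y$ that it holds. Algorithm \ref{alg} with the Euclidean safeguard and a zero start is such a method, with four calls per iteration.

The example below separates the links of a nonconvex chain \cite{CDHS} by consensus constraints, as in \cite{SH,LLX}. A conic slack variable makes the regularity constant independent of $\epsilon$.

\begin{theorem}[Optimality of the Exponent]\label{thm:all}
There is an instance in $\mathcal P$ with $x_1=0$ on which every linear-span method needs $\Omega(\epsilon^{-3})$ oracle calls to produce the primal part of an $(\epsilon,\epsilon^2)$-stationary pair.
\end{theorem}
\begin{proof}
Let $\rho=8\epsilon$, $K=\lfloor\rho^{-2}\rfloor$ and $N=\lfloor1/(12\epsilon)\rfloor$. The set $X$ consists of $u=(u^1,\dots,u^K)$ with $u^i\in\R_+^{3N}$, together with $(w,s)$ such that $\|w\|\le s$. Let $a_i$ and $b_i$ be the sums of the first $N$ and the last $N$ entries of $u^i$, divided by $\rho\sqrt N$, and let $b_0=1$. Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by constants, and let $\chi(t)=\psi((t+1)/4)$. Then $\chi'>\frac14$ on $[0,2]$. Let $A$ take differences of adjacent entries within each block, and set
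\[
f=s-\rho^2\sum_{i=1}^K\psi(b_{i-1})\chi(a_i),\qquad c=Au-w .
\]
The summands depend on mutually orthogonal directions. So $\nabla f$ is $7$-Lipschitz, $\|\nabla f\|\le2$, and the gap is at most $1$. Also $\|J\|\le3$. The $(w,s)$-part of $-J^Tc$ is $(c,0)$, whose distance from the polar of the cone $\{\|w\|\le s\}$ is $\|c\|/\sqrt2$. Hence the instance lies in $\mathcal P$.

\emph{Progress is slow.} Order the entries of $u$ block by block. Place each coordinate of $w$ and $y$ between the two entries whose difference it represents, and ignore $s$. Consider the last position at which some vector held so far is nonzero. Projection does not advance this position, and $c$, $J$ and $J^T$ advance it by at most one place. Since $\psi(0)=\psi'(0)=0$, if the position precedes the last third of block $i$, then $\nabla f$ vanishes after the first third of that block. Each middle third must therefore be crossed one place at a time. So $b_K=0$ for all vectors obtained with fewer than $KN$ calls.

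\emph{No stationary pair has $b_K=0$.} Let $(x,y)$ satisfy \eqref{eq:goal}, and choose $r\in\nabla_x\Lag(x,y)+N_X(x)$ with $\|r\|\le\epsilon$. In block $i$ we have $r^i=\xi^i+(A^Ty)^i$, where $\xi^i\le\nabla_{u^i}f\le0$ entrywise. The entries of $(A^Ty)^i$ sum to zero, so
\begin{equation}\label{eq:l1}
\|\xi^i\|_1\le\sqrt{3N}\,\|r^i\|.
\end{equation}
Up to sign, the entries of $y^i$ are partial sums of $r^i-\xi^i$. Thus $\|y^i\|\le6N\|r^i\|$, and $\|y\|\le\frac12$. If $(w,s)\ne0$, then the direction $(w,s)$ is orthogonal to the normal cone, and the derivative of $\Lag$ along it is $(s-\ip yw)/\|(w,s)\|\ge1/\sqrt8>\epsilon$. So $w=0$ and $\|Au\|\le\epsilon^2$. It follows that $|a_i-b_i|\le\sqrt3N\epsilon^2/\rho\le1$ for all $i$.

If $b_K=0$, let $i$ be the first index with $b_i<1$. Then $\psi(b_{i-1})=1$ and $a_i\in[0,2]$. Hence $\|\xi^i\|_1\ge\rho\sqrt N/4=2\sqrt N\epsilon$, which contradicts \eqref{eq:l1}. At least $KN=\Omega(\epsilon^{-3})$ calls are therefore needed.
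\end{proof}

\section{Conclusion}
Under global regularity and a large enough safeguard, an adaptive penalty and full dual steps let the plain single-loop method reach stationarity $\epsilon$ and feasibility $\epsilon^2$ in $\cO(\epsilon^{-3})$ iterations. This order is optimal among linear-span methods. Bounding the dual stepsizes, or replacing the penalty rule by a constraint-driven one under the box safeguard, raises the exponent to at least $4$. The deterministic single-loop question of \cite{LO} thus has a positive answer, provided that the penalty test looks beyond the constraint values.

Our rule requires the target accuracy and bounds on the problem constants. We have not treated stochastic oracles, and we do not know whether the same separations hold there.

\begin{thebibliography}{99}\small
\bibitem{AW} A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. arXiv:2311.00678.
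\bibitem{BM} E. G. Birgin and J. M. Mart\'inez. Complexity and performance of an Augmented Lagrangian algorithm. arXiv:1907.02401.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{COR} F. E. Curtis, M. J. O'Neill, and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. \emph{Math. Program.}, 2024.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{DP} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 2019.
\bibitem{HY} B. He and X. Yuan. On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numer. Math.}, 2015.
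\bibitem{Hong} M. Hong. Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: algorithms, convergence, and applications. Preprint, 2016.
\bibitem{KMM} W. Kong, J. G. Melo, and R. D. C. Monteiro. Iteration-complexity of a proximal augmented Lagrangian method for solving nonconvex composite optimization problems with nonlinear convex constraints. arXiv:2008.07080.
\bibitem{LDHC} L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.
\bibitem{Li21} Z. Li, P.-Y. Chen, S. Liu, S. Lu, and Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. \emph{AISTATS}, 2021.
\bibitem{LMX} Q. Lin, R. Ma, and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.}, 2022.
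\bibitem{LDWW} B. Liu, K. Deng, Z. Wang, and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847.
\bibitem{LO} T. Liu and M. J. O'Neill. An adaptive Augmented Lagrangian method for deterministic and stochastic nonconvex optimization. arXiv:2608.27676.
\bibitem{LLX} W. Liu, Q. Lin, and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770.
\bibitem{PZL} S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
\bibitem{Sahin} M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. \emph{NeurIPS}, 2019.
\bibitem{SH} H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 2019.
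\bibitem{WGY} Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
\bibitem{ZL} J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 2020.
\bibitem{Zuo} S. Zuo, Q. Lin, W. Liu, and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887.
\end{thebibliography}

\end{document}
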